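# Common Randomness Generation from Poisson Sources with Random Intensity: A Countable Source Can Require a Continuous Auxiliary Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob observe a memoryless source on countable alphabets and generate common randomness (CR) by one-way communication over a memoryless channel. Under a moment condition, the CR capacity is known to be a supremum over discrete auxiliary variables. We ask whether this supremum is attained, as it is for finite alphabets, and show that it need not be. Let Alice observe a Poisson count $X$ whose intensity $\Lambda$ is random with finite variance, and let Bob observe a binomial thinning of $X$. At one explicit value $R^*$ of the channel capacity, the CR capacity equals $I(\Lambda;X)$ and every optimal auxiliary variable determines a copy of $\Lambda$. Hence no discrete variable is optimal there unless $\Lambda$ is discrete. For exponential $\Lambda$ with mean $m$ we prove two further results. At channel capacity $R$ near $R^*$, the CR capacity lies below its tangent by $\exp(-\Theta(|R-R^*|^{-1/2}))$, so it is not analytic at $R^*$. At $R^*$, the best $k$-letter auxiliary variable loses $\rho^{2k+O(\ln k)}$, where $\rho=(\sqrt{m+1}-1)/(\sqrt{m+1}+1)$.

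## I. Introduction

In common randomness (CR) generation, two terminals turn correlated observations and a limited amount of communication into a random variable that both of them know. This resource is used in randomized coding, in cryptography and in identification over channels [1], [2].

Ahlswede and Csiszár [2] expressed the CR capacity of a finite source $(X,Y)$ as a maximum over an auxiliary variable $U$. Gaussian sources were treated in [3]. Labidi, Ezzine, Deppe, Wiese and Boche [4] extended the formula to countable alphabets, motivated by Poisson sources in optical and molecular communication. Bounds for Polish alphabets followed in [5]. In [4] the variable $U$ is still discrete, but the maximum has become a supremum.

For a finite source, $|\mathcal X|+1$ letters suffice for $U$ [6]. The same bound governs the information bottleneck, which concerns the same pairs $(I(U;X),I(U;Y))$. There it is tight in general [7] and can be lowered to two for binary sources [8]. Approximate bounds in terms of a finite $|\mathcal Y|$ are given in [9]. These results suggest that a countable source should have a countable optimal auxiliary variable. To our knowledge this has not been examined, and the formula of [4] has not been evaluated for a Poisson source.

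In this work we show that a countable optimizer need not exist. Alice counts the particles emitted with a random intensity $\Lambda$ of finite variance, and Bob detects each of them with probability $p$. At one value $R^*$ of the channel capacity we determine the CR capacity and all optimal auxiliary variables. Up to irrelevant randomization, the only optimizer is $\Lambda$, which can have any law on $[0,\infty)$ with finite variance. Appending an independent finite source extends the failure of discrete variables to an interval of rates.

We then take $\Lambda$ exponential, which is the photon-counting model of single-mode thermal light. Both counts are geometric. We show that the CR capacity is not analytic at $R^*$, and we find the exact exponential rate at which finite auxiliary alphabets approach it there.

Our starting point is the supporting-line method of [6], combined with Yu's inequality for thinning [10]. The use of Gauss quadrature and of low-rank approximation to study finite mixtures comes from Wu and Verdú [11] and from Ma, Wu and Yang [12]. For the Gaussian mixture problem, [12] determines the exponent up to a constant factor. Upper bounds for Poisson mixtures with bounded intensity appear in [13]. In our setting the exponents of the upper and lower bounds agree.

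*Paper Outline:* Section II collects facts about auxiliary variables and thinning. Section III describes the model and states the results. Section IV identifies the optimal auxiliary variables. Sections V and VI give the direct and converse proofs for the thermal source. Section VII concludes the paper.

## II. Preliminaries

### A. Notations

Information is measured in nats, and $\mathbb N_0=\{0,1,\dots\}$. A Markov chain is written $U-X-Y$. The Poisson law with mean $\lambda\ge0$ is $\Pi_\lambda$, and
$$\ell(\lambda)=D(\Pi_\lambda\|\Pi_1)=\lambda\ln\lambda-\lambda+1,$$
with $0\ln0=0$. For a law $\nu$ on $[0,\infty)$ we write $\Pi_\nu=\int\Pi_\lambda\,\nu(d\lambda)$. In estimates, $c$ and $C$ are positive constants that depend only on the source and may change from line to line.

### B. Auxiliary Variables

Let $(X,Y)$ have countable alphabets and finite entropy. An *auxiliary variable* is a random variable $U$ with values in a Polish space such that $U-X-Y$. We write $Q_U=P_{X|U}(\cdot|U)$ and
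$$R(U)=I(U;X)-I(U;Y)=I(U;X|Y).$$
For $R\ge0$ let
$$G(R)=\sup\{I(U;X):R(U)\le R\}.\tag{1}$$
Let $G_k(R)$ be the same supremum over variables with at most $k$ values. We call $U$ *optimal at $R$* if it attains (1). The next lemma uses standard quantization and compactness arguments.

**Lemma 1.** *We have $G_k(R)\uparrow G(R)$, and the supremum in (1) is attained.*

*Proof.* Quantize $U$ along finite partitions that increase to its Borel $\sigma$-algebra. The resulting variables satisfy $I(U_j;X)\uparrow I(U;X)$ and $I(U_j;X|Y)\le I(U;X|Y)$. This proves the first statement.

The set $\{q\in[0,1]^{\mathcal X}:\sum_xq(x)\le1\}$ is compact and metrizable in the product topology. The laws $\pi$ on it with $\int q\,d\pi=P_X$ form a weakly compact set. They are carried by probability vectors, and they are exactly the possible laws of $Q_U$.

We have $H(X|U)=\sum_x\int-q(x)\ln q(x)\,d\pi$. Each term is continuous in $\pi$ and, by Jensen's inequality, lies in $[0,-P_X(x)\ln P_X(x)]$. Thus $H(X|U)$ is continuous in $\pi$. The same argument applies to $H(Y|U)$, since $q\mapsto\sum_xq(x)P_{Y|X}(y|x)$ is continuous at every probability vector by Scheffé's lemma. So (1) maximizes a continuous function over a nonempty compact set. ∎

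### C. Thinning

For a law $Q$ on $\mathbb N_0$ and $s\in[0,1]$, let $T_sQ$ be the law of a $\mathrm{Bin}(X,s)$ variable with $X\sim Q$. The *fair split* of $X$ is $(X_1,X_2)$, where $X_1$ is $\mathrm{Bin}(X,\frac12)$ and $X_2=X-X_1$.

Fix $p\in(0,1)$ and put $\kappa=\min(p,1-p)$. For $Q$ with finite second moment and $\lambda>0$, define
$$\delta(Q)=pD(Q\|\Pi_\lambda)-D(T_pQ\|\Pi_{p\lambda}).$$
This does not depend on $\lambda$. Indeed, $D(Q\|\Pi_\lambda)=D(Q\|\Pi_M)+D(\Pi_M\|\Pi_\lambda)$ when $Q$ has mean $M$, and $D(\Pi_{pM}\|\Pi_{p\lambda})=pD(\Pi_M\|\Pi_\lambda)$.

Yu [10] proved that $\delta(Q)\ge0$. We need a quantitative form, which we derive in the manner of Han's inequalities [14].

**Lemma 2.** *Let $X\sim Q$ have finite second moment, and let $f(s)=D(T_sQ\|\Pi_{s\lambda})$. Then*
$$0\le sf(1)-f(s)\le\delta(Q)/\kappa\qquad(0\le s\le1),\tag{2}$$
$$\kappa\,I(X_1;X_2)\le\delta(Q)\le pD(Q\|\Pi_\lambda).\tag{3}$$

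*Proof.* Place $X$ independent uniform points in $[0,1]$, and let $N_A$ count those in $A$. Take disjoint intervals $A_i$ of total length $s$. The divergence of the law of $(N_{A_i})_i$ from $\bigotimes_i\Pi_{\lambda|A_i|}$ equals $f(s)$, because both laws have the same multinomial distribution given the total count. Therefore, for disjoint intervals with $|A|=|A'|=h$ and $|B|=s$,
$$f(s+2h)-2f(s+h)+f(s)=I(N_A;N_{A'}|N_B)\ge0.$$
By data processing $f$ is also nondecreasing, so it is convex on $[0,1]$.

Hence $g(s)=sf(1)-f(s)$ is concave, vanishes at $0$ and $1$, and satisfies $g(p)=\delta(Q)$. Concavity gives $g\ge0$, $g(p)\ge\kappa g(s)$ and $g(p)\ge2\kappa g(\frac12)$. Moreover $2g(\frac12)=f(1)-2f(\frac12)=I(X_1;X_2)$. The last inequality in (3) is immediate from the definition. ∎

**Definition 3.** A *thinning source* is a pair $(X,Y)$ with $X\in\mathbb N_0$, $\mathbb EX^2<\infty$ and $Y\sim\mathrm{Bin}(X,p)$ given $X$. It is a *Poisson source with intensity $\Lambda$* if $X\sim\Pi_\Lambda$ given a random variable $\Lambda\ge0$, with $\Lambda-X-Y$. It is the *thermal source* if $\Lambda$ is exponential with mean $m>0$.

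The law $\mu$ of $\Lambda$ is determined by $P_X$, since $\mathbb E(1-u)^X=\mathbb Ee^{-u\Lambda}$ for $0\le u\le1$. For an auxiliary variable of a thinning source, put
$$\Delta(U)=\mathbb E\,\delta(Q_U)\ge0.$$

**Lemma 4.** *For a thinning source and any auxiliary variable $U$,*
$$pI(U;X)-I(U;Y)=\Delta(U)-\delta(P_X).\tag{4}$$
*Let $M=\mathbb E[X|U]$ have law $\nu$. If $\Delta(U)\le\varepsilon\le1$, then*
$$\mathbb E\,D(Q_U\|\Pi_M)\le C\varepsilon^{1/3},\qquad\|P_X-\Pi_\nu\|_1\le C\varepsilon^{1/6}.\tag{5}$$

*Proof.* Identity (4) follows from
$$I(U;X)=\mathbb ED(Q_U\|\Pi_1)-D(P_X\|\Pi_1),\qquad I(U;Y)=\mathbb ED(T_pQ_U\|\Pi_p)-D(P_Y\|\Pi_p).$$

Let $Z\in\mathbb N_0$ have mean $\alpha$. Put $q=\Pr\{Z\ge1\}$, $v=\frac12\mathbb EZ(Z-1)$ and $\omega(y)=y-y\ln y$. Then $0\le\alpha-q\le v$, and
$$\begin{aligned}D(P_Z\|\Pi_\alpha)&=\omega(\alpha)-H(Z)+\mathbb E\ln Z!\\&\overset{(a)}\le\omega(\alpha)-\omega(q)+q^2+v\\&\overset{(b)}\le4v^{3/4}+\alpha^2+v.\end{aligned}$$
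Here (a) uses $H(Z)\ge H(\mathbf 1\{Z\ge1\})\ge\omega(q)-q^2$ and $\ln z!\le z(z-1)/2$. Step (b) uses the subadditivity of the concave function $\omega$ and the bound $\omega(y)\le4y^{3/4}$.

Apply this to $Z\sim T_sQ_U$, for which $\alpha=sM$ and $v\le s^2\mathbb E[X^2|U]$. We get $\mathbb ED(T_sQ_U\|\Pi_{sM})\le Cs^{3/2}$. Now use (2) with $\lambda=M$, the case $M=0$ being trivial:
$$\mathbb ED(Q_U\|\Pi_M)\le\frac{\varepsilon}{\kappa s}+Cs^{1/2}.$$
Take $s=\varepsilon^{2/3}$, or let $s\to0$ if $\varepsilon=0$. The second bound in (5) follows from convexity of the divergence and Pinsker's inequality. ∎

We record two more identities. Let $\lambda_U\ge0$ be $M$, or a function of a finite-valued $U$ such that $X=0$ whenever $\lambda_U=0$. Then
$$I(U;X)+D(P_X\|\Pi_1)=\mathbb ED(Q_U\|\Pi_{\lambda_U})+\mathbb E[X\ln\lambda_U-\lambda_U+1].\tag{6}$$
For $\lambda_U=M$ the last term is $\mathbb E\ell(M)$.

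Next, let $\nu,\mu$ be laws on $[0,\infty)$ with finite second moments, and let $\eta(u)=\int e^{-u\lambda}\,d(\nu-\mu)$. Then
$$\int\ell\,d(\nu-\mu)=\int_0^\infty\frac{\eta(u)-\eta'(0)ue^{-u}}{u^2}\,du.\tag{7}$$
To see this, note that $\ell(\lambda)=\int_0^\infty[e^{-u\lambda}-e^{-u}+(\lambda-1)ue^{-u}]u^{-2}du$. Both sides have second derivative $1/\lambda$, and both vanish at $1$ together with their first derivatives. The integrand is nonnegative, so Tonelli's theorem applies.

## III. System Model, Definitions and Main Results

### A. System Model and Definitions

We use the model of [2], [4]. Terminal $A$ observes $X^n$ and Terminal $B$ observes $Y^n$, where the pairs $(X_i,Y_i)$ are i.i.d. with a known law $P_{XY}$. Terminal $A$ computes from $X^n$ a variable $K\in\mathcal K$ and an input for $n$ uses of a memoryless channel $W$ of capacity $C(W)$. Terminal $B$ computes $L\in\mathcal K$ from $Y^n$ and the channel output $Z^n$.

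**Definition 5.** A rate $H$ is *achievable* if there is a sequence of such protocols with $\ln|\mathcal K|=O(n)$, $\Pr\{K\ne L\}\to0$ and $\liminf H(K)/n\ge H$. The *CR capacity* $C_{CR}(P_{XY},W)$ is the supremum of the achievable rates.

**Theorem 6** ([4]). *Let the alphabets be countable, and let $\mathbb E\ln^2P_X(X)$ and $\mathbb E\ln^2P_Y(Y)$ be finite. Then $C_{CR}(P_{XY},W)$ is the supremum of $I(U;X)$ over discrete auxiliary variables with $R(U)\le C(W)$ and $\mathbb E[\ln^2P_{U|X}(U|x)\mid X=x]<\infty$ for all $x$.*

This class contains every finite-valued $U$ with $R(U)\le C(W)$. Lemma 1 therefore gives
$$C_{CR}(P_{XY},W)=G(C(W)).$$
Thinning sources satisfy the hypothesis, since $P(x)\ln^2P(x)\le(x+2)^2\big(P(x)+e^{-x-2}\big)$ for every law $P$ on $\mathbb N_0$.

### B. Main Results

For a thinning source define the line
$$\overline G(R)=\frac{R+\delta(P_X)}{1-p}.$$

**Theorem 7.** *Every thinning source satisfies $G(R)\le\overline G(R)$ for all $R\ge0$. Equality holds if and only if it is a Poisson source with some intensity $\Lambda$ and $R$ equals*
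$$R^*=I(\Lambda;X)-I(\Lambda;Y).$$
*For such a source the following statements hold.*

1. *If $C(W)=R^*$, then $C_{CR}(P_{XY},W)=I(\Lambda;X)$.*
2. *A variable $U$ is optimal at $R^*$ if and only if $Q_U$ is almost surely a Poisson law. In that case $(\mathbb E[X|U],X)$ has the same law as $(\Lambda,X)$.*
3. *If $\Lambda$ is not discrete and $C(W)=R^*$, the supremum in Theorem 6 is not attained. If $\Lambda$ has no atoms, no variable optimal at $R^*$ has an atom.*

The law of the intensity can also be recovered from every capacity-achieving protocol, although neither terminal observes $\Lambda$.

**Corollary 8.** *Consider a Poisson source with intensity $\Lambda$ and $C(W)=R^*$. Take any protocols that achieve the CR capacity, and let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Then $\mathbb E[X_J\mid K,X^{J-1},J]$ converges in distribution to $\Lambda$.*

Discrete auxiliary variables can fail on a whole interval of rates.

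**Corollary 9.** *Let $(X,Y)$ be a Poisson source whose intensity has no atoms. Independently, let $S$ be uniform on a finite set $\mathcal S$, and let $\tilde S$ be the output of an erasure channel with input $S$ and erasure probability $1-p$. For the source $((X,S),(Y,\tilde S))$ and every*
$$C(W)\in\big[R^*,\,R^*+(1-p)\ln|\mathcal S|\big],$$
*the CR capacity is $\overline G(C(W))$, and no optimal auxiliary variable has an atom.*

We turn to the thermal source. Here $P_X(x)=(1-a)a^x$ with $a=m/(m+1)$. Evaluating $I(\Lambda;X)=H(X)+\mathbb E[\Lambda\ln\Lambda]-m-\mathbb E\ln X!$ gives $G(R^*)=F(m)$ and $R^*=F(m)-F(pm)$, where
$$F(m)=(m+1)\ln(m+1)-\gamma m-\sum_{j\ge2}\Big(\frac m{m+1}\Big)^j\ln j$$
and $\gamma$ is Euler's constant. For $m=1$ and $p=\frac12$, a channel of capacity $R^*\approx0.127$ yields the CR capacity $F(1)\approx0.301$.

**Theorem 10.** *For the thermal source there are $c_1,c_2>0$ and $h_0\in(0,R^*)$ such that, for $0<|R-R^*|\le h_0$,*
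$$\exp\Big(-\frac{c_1}{\sqrt{|R-R^*|}}\Big)\le\overline G(R)-G(R)\le\exp\Big(-\frac{c_2}{\sqrt{|R-R^*|}}\Big).$$
*In particular, $G$ agrees with a line to every order at $R^*$ and is not analytic there.*

**Theorem 11.** *For the thermal source let $\rho=\frac{\sqrt{m+1}-1}{\sqrt{m+1}+1}$. For all $k\ge1$,*
$$\frac{\kappa(1-\rho)^4}{16(1-p)}\,\rho^{2k}\le G(R^*)-G_k(R^*)\le Ck^6\rho^{2k}.$$

**Remark 12.** Coming within $\varepsilon$ of the CR capacity at $R^*$ thus takes $(1+o(1))\ln(1/\varepsilon)/(2\ln(1/\rho))$ auxiliary letters. The leading term does not depend on $p$.

## IV. Proof of Theorem 7 and Its Corollaries

Rearranging (4) gives, for every $U$ and $R$,
$$(1-p)\big(\overline G(R)-I(U;X)\big)=\big(R-R(U)\big)+\Delta(U).\tag{8}$$

*Proof of Theorem 7.* If $R(U)\le R$, both terms on the right of (8) are nonnegative. Hence $G\le\overline G$. By Lemma 1, equality holds at $R$ if and only if some $U$ has $R(U)=R$ and $\Delta(U)=0$.

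By (5) and $\delta(\Pi_\lambda)=0$, we have $\Delta(U)=0$ if and only if $Q_U=\Pi_M$ almost surely, where $M=\mathbb E[X|U]$. In that case the source is Poisson. Since its mixing law is unique, $(M,X)$ has the law of $(\Lambda,X)$. As $M$ is a function of $U$ and $U-M-X-Y$, we get $I(U;X)=I(\Lambda;X)$ and $R(U)=R^*$. Conversely, for a Poisson source the choice $U=\Lambda$ has $\Delta(U)=0$.

This proves the criterion for equality and statements 1 and 2. Statement 3 follows because a function of a discrete variable is discrete, and a function of a variable with an atom has an atom. ∎

*Proof of Corollary 8.* Let $U_n=(K,X^{J-1},J)$. Then $U_n-X_J-Y_J$ and $H(K)=nI(U_n;X_J)$. The chains $Y^{j-1}-(K,X^{j-1})-Y_j$ give $I(K;Y^n)\le nI(U_n;Y_J)$. Hence
$$nR(U_n)\le H(K|Y^n)=I(K;Z^n|Y^n)+H(K|Y^n,Z^n)\le nR^*+o(n),$$
by data processing and Fano's inequality. Now (8) implies $\Delta(U_n)\to0$.

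By (5), the laws $\nu_n$ of $\mathbb E[X_J|U_n]$ satisfy $\Pi_{\nu_n}\to P_X$. They have a common mean, so they are tight. Every weak limit $\nu$ satisfies $\Pi_\nu=P_X$ and therefore equals $\mu$. ∎

*Proof of Corollary 9.* Let $U$ be an auxiliary variable of the enlarged source. Then $(U,S)$ is an auxiliary variable of $(X,Y)$, and
$$\begin{aligned}pI(U;X,S)-I(U;Y,\tilde S)&\overset{(a)}=pI(U,S;X)-I(U,\tilde S;Y)\\&\overset{(b)}\ge\Delta(U,S)-\delta(P_X).\end{aligned}$$
Here (a) uses the chain rule, the independence of the two sources and $I(U;\tilde S)=pI(U;S)$. Step (b) uses $I(U,\tilde S;Y)\le I(U,S;Y)$ and (4).

So $\overline G$ also bounds the CR capacity of the enlarged source, and attaining it requires $\Delta(U,S)=0$. In that case $(U,S)$ has no atoms, and neither has $U$, because $\mathcal S$ is finite.

Finally, let $U$ consist of $\Lambda$ and an independently erased copy of $S$ that is revealed with probability $t\in[0,1]$. It attains $\overline G$ at the rate $R^*+t(1-p)\ln|\mathcal S|$. ∎

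## V. Direct Proof of Theorems 10 and 11

From now on the source is thermal, $P=P_X$, and $\mu$ is the exponential law with mean $m$. Put $b=\sqrt a$ and $r=\sqrt\rho$. Then
$$b=\frac{2r}{1+\rho},\qquad\sqrt{1-a}=\frac{1-\rho}{1+\rho}.\tag{9}$$
In this section $n$ denotes the order of a quadrature rule.

**Proposition 13.** *There is $c_0>0$ with the following property. For all large $n$ and all real $R$ with $|R-R^*|\le c_0n^{-2}$, some auxiliary variable $U$ with at most $n+1$ values satisfies $R(U)=R$ and $\Delta(U)\le Cn^6\rho^{2n}$.*

Since $R(U)\ge0$, this shows that $R^*>0$. By (8), it also gives both upper bounds. For Theorem 10 take $n=\lfloor(c_0/|R-R^*|)^{1/2}\rfloor$. For Theorem 11 take $R=R^*$ and $n=k-1$, and enlarge $C$ to cover small $k$.

To prove the proposition, we approximate $\mu$ by a continuous family of quadrature rules. The two ends of the family will give rates on opposite sides of $R^*$.

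**Quadrature Rules.** We use the following facts about the Laguerre polynomials $L_j$ [15, §5.1 and (7.21.3)]. They are orthonormal for $e^{-t}dt$ on $[0,\infty)$, and for $t\ge0$ and $|\zeta|<1$,
$$|L_j(t)|\le e^{t/2},\qquad\sum_{j\ge0}L_j(t)\zeta^j=\frac{e^{-t\zeta/(1-\zeta)}}{1-\zeta}.$$
The associated Jacobi matrix $\mathsf J$ is symmetric and tridiagonal, with $\mathsf J_{jj}=2j+1$ and $\mathsf J_{j,j+1}=j+1$ for $j\ge0$. It satisfies $(\mathsf J^l)_{00}=l!$. The eigenvalues of its leading $n\times n$ block are the zeros of $L_n$. These are positive and their reciprocals sum to $n$, so each is at least $1/n$.

For $\theta\in[0,1]$, let $\mathsf J_\theta$ be the matrix of the quadratic form
$$\sum_{j=1}^{n-1}j(v_{j-1}+v_j)^2+n(v_{n-1}+\theta v_n)^2$$
in $v_0,\dots,v_n$. It agrees with $\mathsf J$ on the leading $n\times n$ block. Its entries at $(n-1,n)$ and $(n,n)$ are $\theta n$ and $\theta^2n$. Let $\sigma_\theta$ be its spectral measure at the coordinate $0$, so that $\int t^l\,d\sigma_\theta=(\mathsf J_\theta^l)_{00}$. We need three properties.

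**(Q1)** *The measure $\sigma_\theta$ is carried by $n+1$ nodes in $\{0\}\cup[1/n,4n]$, and its nodes and weights are continuous in $\theta$.* The matrix is positive semidefinite and singular, and its row sums are at most $4n$. Interlacing with the leading block bounds the other $n$ eigenvalues below by $1/n$. Continuity holds because all eigenvalues are simple, also at $\theta=0$.

**(Q2)** *We have $\int t^l\,d\sigma_\theta\le l!$ for all $l$. Equality holds for $l<2n$, and also for $l=2n$ if $\theta=1$.* Indeed, $0\le\mathsf J_\theta\le\mathsf J$ entrywise. A closed walk from $0$ needs $2n$ steps to visit $n$, and $2n+1$ steps to use the entry $(n,n)$.

**(Q3)** *The measure $\sigma_0$ is carried by the zeros of $L_n$, while $\sigma_1(\{0\})=1/(n+1)$.* The second statement holds because $((-1)^j)_j$ spans the kernel of $\mathsf J_1$.

Thus $\sigma_0$ is the Gauss rule and $\sigma_1$ is the Gauss–Radau rule. For $\operatorname{Re}s>0$ define the error
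$$E_\theta(s)=\int e^{(1-s)t}\,d\sigma_\theta(t)-\frac1s,$$
and put $\varepsilon_n=n^2\rho^n$. All estimates below are uniform in $\theta$.

**Claim 1.** *If $\zeta=\frac{s-1}{s+1}$ satisfies $|\zeta|\le r$, then $|E_\theta(s)|\le C\varepsilon_n$. For real $s\ge1$ we have $E_0(s)\le0\le E_1(s)$. For $s\ge4n$, both $-E_0(s)$ and $E_1(s)$ are at least $1/(2s)$.*

*Proof.* Square the generating function and use $1/s=(1-\zeta)^2\sum_j\zeta^{2j}$. By (Q2),
$$E_\theta(s)=(1-\zeta)^2\sum_{i+j\ge2n}\zeta^{i+j}\Big(\int L_iL_j\,d\sigma_\theta-\mathbf 1\{i=j\}\Big).$$
By (Q1) and (Q2),
$$\int|L_iL_j|\,d\sigma_\theta\le\int e^t\,d\sigma_\theta\le e\int e^{(1-\frac1{4n})t}\,d\sigma_\theta\le4en.$$
Since $\sum_{l\ge2n}(l+1)r^l\le Cn\rho^n$, the first statement follows.

For $s\ge1$, the even derivatives of $e^{(1-s)t}$ are nonnegative and the odd ones are nonpositive. Its Hermite interpolant of degree at most $2n-1$ at the doubled zeros of $L_n$ therefore lies below it. Its interpolant of degree at most $2n$ at $0$ and the doubled positive nodes of $\sigma_1$ lies above it on $[0,\infty)$. Each rule integrates its interpolant exactly, which gives the signs.

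For $s\ge4n$, the bound $E_0(s/2)\le0$ and (Q3) give
$$\int e^{(1-s)t}d\sigma_0\le e^{-s/(2n)}\,\frac2s\le\frac1{2s},\qquad\int e^{(1-s)t}d\sigma_1\ge\frac1{n+1}\ge\frac2s.\qquad∎$$

**Mixing Law.** Let $\tau=\sqrt{1-a}/a$, and define a positive measure $\nu'$ by
$$\int\varphi\,d\nu'=\frac1{\tau m}\int\varphi(t/\tau)\,e^{t-t/(\tau m)}\,d\sigma_\theta(t).$$
With $s(u)=(u+1/m)/\tau$ we have
$$\int e^{-u\lambda}\,d(\nu'-\mu)=\frac{E_\theta(s(u))}{\tau m}.$$
By (9), $1/a-\tau=r/b$ and $1/a+\tau=1/(rb)$. Hence, for $u=1-z$,
$$\frac{s(u)-1}{s(u)+1}=r\,\frac{r-bz}{1-rbz}.$$
This has modulus at most $r$ when $|z|\le1/b$, so Claim 1 applies on that disc. In particular, $\nu'$ has mass $1+O(\varepsilon_n)$.

Let $\nu$ be the normalization of $\nu'$, with nodes $\lambda_j$ and weights $w_j$, and let $\eta(u)=\int e^{-u\lambda}d(\nu-\mu)$. The transform $1/(1+mu)$ of $\mu$ is bounded on the disc, since $1/b<1/a$. Therefore
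$$|\eta(u)|\le C\varepsilon_n\quad\text{for }|1-u|\le1/b,\tag{10}$$
$$\eta(u)=\frac{E_\theta(s(u))}{\tau m}+O(\varepsilon_n)\quad\text{uniformly for }u\ge0.\tag{11}$$

**Error Analysis.** Put $\tilde P=\Pi_\nu$. Then $\eta(1-z)=\sum_x(\tilde P(x)-P(x))z^x$. Parseval's identity on $|z|=1/b$ and (10) give
$$\chi^2:=\sum_x\frac{(\tilde P(x)-P(x))^2}{P(x)}\le C\varepsilon_n^2.\tag{12}$$
So $\tilde P(0)$ and $\tilde P(1)$ are bounded away from zero for large $n$. Jensen's inequality for the law $e^{-\lambda}\nu(d\lambda)/\tilde P(0)$ gives
$$x!\,\tilde P(x)\ge\tilde P(0)\big(\tilde P(1)/\tilde P(0)\big)^x.$$
Hence $y_x=\tilde P(x)/P(x)$ satisfies $\ln(1/y_x)\le C(x+1)^2$.

Write $D(P\|\tilde P)=\sum_xP(x)\psi(y_x)$ with $\psi(y)=y-1-\ln y$. For $y\ge\frac12$ we have $\psi(y)\le(y-1)^2$. For $y<\frac12$ we have $\psi(y)\le\ln(1/y)\le4(y-1)^2\ln(1/y)$. Splitting the sum at $x_0=2n\ln\rho/\ln a$ yields
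$$D(P\|\tilde P)\le Cn^2\chi^2+C\sum_{x>x_0}(x+1)^2a^x\le Cn^6\rho^{2n}.$$

Define $U_\theta\in\{0,\dots,n\}$ by
$$\Pr\{U_\theta=j\mid X=x\}=\frac{w_j\Pi_{\lambda_j}(x)}{\tilde P(x)}.$$
The divergence of the law of $(U_\theta,X)$ from the law $w_j\Pi_{\lambda_j}(x)$ equals $D(P\|\tilde P)$. By (3) and the chain rule,
$$\Delta(U_\theta)\le\mathbb ED\big(Q_{U_\theta}\|\Pi_{\lambda_{U_\theta}}\big)\le D(P\|\tilde P)\le Cn^6\rho^{2n}.\tag{13}$$

**Rate Analysis.** Apply (6) to $U=U_\theta$. By (Q1), $|X\ln\lambda_U-\lambda_U+1|\le Cn(X+1)$. By (12) and the Cauchy–Schwarz inequality, replacing $P$ by $\tilde P$ changes the last expectation in (6) by $O(n\varepsilon_n)$. After the replacement it equals $\int\ell\,d\nu$. Subtracting (6) for $U=\Lambda$, we obtain
$$\begin{aligned}I(U_\theta;X)-I(\Lambda;X)&\overset{(a)}=\int\ell\,d(\nu-\mu)+O(n\varepsilon_n)\\&\overset{(b)}=\frac1{\tau m}\int_1^\infty\frac{E_\theta(s(u))}{u^2}\,du+O(n\varepsilon_n).\end{aligned}$$
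Step (a) also uses (13). Step (b) uses (7) and (11), together with $\eta(0)=0$ and the Cauchy estimates $|\eta'|,|\eta''|\le C\varepsilon_n$ on $[0,1]$, which follow from (10).

For $u\ge1$ we have $s(u)\ge\sqrt{m+1}>1$. By Claim 1, the last integral is at most $-cn^{-2}$ for $\theta=0$ and at least $cn^{-2}$ for $\theta=1$. By (8),
$$R(U_\theta)-R^*=(1-p)\big(I(U_\theta;X)-I(\Lambda;X)\big)+\Delta(U_\theta).$$
Hence $R(U_0)\le R^*-c_0n^{-2}$ and $R(U_1)\ge R^*+c_0n^{-2}$ for some $c_0>0$ and all large $n$.

Finally, $R(U_\theta)=H(U_\theta|Y)-H(U_\theta|X)$ is continuous in $\theta$, by (Q1) and dominated convergence. The intermediate value theorem and (13) prove Proposition 13. ∎

## VI. Converse Proofs

### A. Lower Bound in Theorem 10

Let $0<|R-R^*|\le h_0$ and $\varepsilon=\overline G(R)-G(R)$, which is positive by Theorem 7. We may assume that $\varepsilon$ is smaller than a fixed constant, since the other case is covered by increasing $c_1$. We must show that $|R-R^*|\le C/\ln^2(1/\varepsilon)$.

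Let $U$ be optimal at $R$. By (8), $\Delta(U)\le\varepsilon$. Let $\nu$ now denote the law of $\mathbb E[X|U]$, and let $\eta(w)=\int e^{-w\lambda}d(\nu-\mu)$ for $\operatorname{Re}w\ge0$. Both laws have mean $m$, so $\eta(0)=\eta'(0)=0$. From (5), (6) and (7),
$$\frac{|R-R^*|}{1-p}\le\varepsilon+|I(U;X)-I(\Lambda;X)|\le C\varepsilon^{1/3}+\int_0^\infty\frac{|\eta(u)|}{u^2}\,du.\tag{14}$$

For $|1-w|\le1$, (5) gives $|\eta(w)|\le\|\Pi_\nu-P\|_1\le C\varepsilon^{1/6}$. Write the last quantity as $3^{-N}$, so that $N$ is of order $\ln(1/\varepsilon)$. Define
$$A=\sup_{\operatorname{Re}w>0}\frac{|\eta(w)|}{1/\operatorname{Re}w+1/N}\le2N.$$

**Claim 2.** *We have $A\le C$, and*
$$|\eta(u)|\le15(A+1)\,u^{-1}e^{-N/u}\qquad(2\le u\le N).\tag{15}$$

*Proof.* Regard $\xi=(1+w)^2\eta(w)$ as an analytic function of $\zeta=\frac{w-1}{w+1}$ in the unit disc. The circle $|\zeta|=\frac13$ corresponds to the circle with diameter $[\frac12,2]$, so $|\xi|\le9\cdot3^{-N}$ there.

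Fix $u\in[2,N]$ and let $t=u/(u+1)$. On $|\zeta|=t$,
$$|1+w|\le\frac2{1-t}\le3u,\qquad\frac{|1+w|^2}{\operatorname{Re}w}=\frac4{1-t^2}\le6u.$$
Thus $|\xi|\le A(6u+9u^2/N)\le15Au$ on this circle. Apply Hadamard's three-circles theorem at $\zeta=\frac{u-1}{u+1}$. The inner circle receives the weight
$$\alpha=\frac{\ln(u/(u-1))}{\ln(3t)}\ge\frac1{u\ln3}.$$
This gives $(1+u)^2|\eta(u)|\le15(A+1)u\,3^{-N\alpha}$, and (15) follows.

To bound $A$, take any $w$ with $\operatorname{Re}w>0$ and put $u=\min(\operatorname{Re}w,N/8)$. Since $\nu$ and $\mu$ are positive measures,
$$|\eta(w)|\le\int e^{-u\lambda}d(\nu+\mu)\le\frac2{mu}+|\eta(u)|\le\frac1u\Big(\frac2m+2+15e^{-8}(A+1)\Big).$$
The last step uses (15) if $u\ge2$, and $|\eta(u)|\le1$ otherwise. Now $1/u\le8(1/\operatorname{Re}w+1/N)$ and $120e^{-8}<\frac12$. Hence $A\le16/m+16+(A+1)/2$, so $A\le C$. ∎

Claim 2 gives
$$\int_2^\infty\frac{|\eta(u)|}{u^2}\,du\le C\int_0^\infty u^{-3}e^{-N/u}\,du+\frac{2A}N\int_N^\infty\frac{du}{u^2}\le\frac C{N^2}.$$
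The second moments of $\nu$ and $\mu$ are at most $\mathbb EX^2$. So $|\eta(u)|\le\min(Cu^2,3^{-N})$ on $[0,2]$, and this interval contributes at most $C3^{-N/2}$. Now (14) yields $|R-R^*|\le CN^{-2}$, as required. ∎

### B. Lower Bound in Theorem 11

Let $U$ have at most $k$ values. Let $(X_1,X_2)$ be the fair split of $X$, drawn independently of $U$ given $X$, and let $V$ be its law:
$$V(i,j)=(1-a)\binom{i+j}{i}\Big(\frac a2\Big)^{i+j}.$$
Put $V'=\sum_uP_U(u)\,P_{X_1|U=u}\otimes P_{X_2|U=u}$ and $d^2=\sum(\sqrt V-\sqrt{V'})^2$. Then
$$\Delta(U)\overset{(a)}\ge\kappa I(X_1;X_2|U)\overset{(b)}\ge\kappa D(V\|V')\overset{(c)}\ge\kappa d^2,\tag{16}$$
where (a) is (3), (b) is data processing and (c) is the Hellinger bound on divergence. We bound $d$ from below with a test function whose mean under $V'$ is zero.

Let $B(z)=(z-r)/(1-rz)$, and let $e_l$ be the sequence of Taylor coefficients of
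$$\hat e_l(z)=\frac{\sqrt{1-\rho}}{1-rz}\,B(z)^l,\qquad l\ge0.$$
These real sequences are orthonormal. This follows from Parseval's identity, because $B$ maps the unit circle bijectively to itself with $|B'(z)|=(1-\rho)/|1-rz|^2$. Summing a geometric series and using (9),
$$\sum_l\rho^l\hat e_l(z)\hat e_l(w)=\frac1{1+\rho-r(z+w)}=\frac1{(1+\rho)\big(1-b(z+w)/2\big)}.$$
Comparing coefficients gives
$$V(i,j)=(1-a)(1+\rho)\,b^{i+j}\sum_l\rho^le_l(i)e_l(j).\tag{17}$$

On $|z|=1/b$ we have $|1-rz|\ge(1-\rho)/2$, and therefore
$$|B(z)|^2=1+\frac{(1-\rho)(|z|^2-1)}{|1-rz|^2}\le\frac1\rho.$$
Let $\varphi$ be a real unit vector in the span of $e_0,\dots,e_k$, and put $h(i)=b^{-i}\varphi(i)$. Cauchy's estimate and the Cauchy–Schwarz inequality give
$$\sup_ih(i)^2\le\max_{|z|=1/b}\sum_{l\le k}|\hat e_l(z)|^2\le\frac{4\rho^{-k}}{(1-\rho)^2}.\tag{18}$$

The span has dimension $k+1$, so we can choose $\varphi$ with $\mathbb E[h(X_1)|U=u]=0$ for every $u$. Let $g(i,j)=h(i)h(j)$. Then $\sum V'g=0$. By (17) and $\binom{i+j}i\le2^{i+j}$,
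$$\sum Vg\ge(1-a)(1+\rho)\rho^k,\qquad\sum Vg^2\le1-a.$$
Sum the identity
$$V-V'=2\sqrt V\big(\sqrt V-\sqrt{V'}\big)-\big(\sqrt V-\sqrt{V'}\big)^2$$
against $g$. The Cauchy–Schwarz inequality and (18) yield
$$(1-a)(1+\rho)\rho^k\le2d\sqrt{1-a}+\frac{4d^2\rho^{-k}}{(1-\rho)^2}.$$
Substitute (9) and $d=y(1-\rho)^2\rho^k$. We obtain $1\le2y+8y^2$, so $y\ge\frac14$. By (16),
$$\Delta(U)\ge\frac{\kappa(1-\rho)^4}{16}\,\rho^{2k}.$$
Together with (8) at $R=R^*$, this proves the lower bound. ∎

## VII. Conclusion

The supremum in the CR capacity formula for countable alphabets cannot in general be replaced by a maximum over discrete variables, even when both marginals are geometric. For a thinned Poisson source with a random intensity of finite variance, the optimal auxiliary variable at the rate $R^*$ is the intensity. For the thermal source, the CR capacity is not analytic at this rate, and finite auxiliary alphabets approach it with an explicit exponent. We have not determined the optimal auxiliary variables at other rates, nor the best constants in Theorem 10. It would be interesting to know whether $R^*$ is the only rate at which the thermal source has no discrete optimizer.
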